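# Entailed Rank Constraints by Row and Column Operations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Extended Trek Separation Theorem (Spirtes 2013) bounds the rank of a sub-matrix of the covariance matrix of a structural equation model that may be non-linear and cyclic, provided that it is linear and acyclic below a pair of choke sets. In this paper, I give a short proof of the full theorem. The sub-matrix sits inside a larger one in which a single pass of row and column operations clears everything outside the rows and columns of the choke sets. I also derive the converse directly from Menger's theorem, adding a proviso without which the published converse is false.

## 1 INTRODUCTION

Causal relations among unmeasured variables leave traces in the covariances of their measured indicators. When two groups of indicators are connected only through a few variables, the matrix of covariances between the groups has low rank. Search algorithms such as BuildPureClusters (Silva et al. 2006) use such rank constraints to locate latent variables.

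Sullivant et al. (2010) characterized the rank constraints of linear acyclic models by a graphical relation, t-separation. Their proof expands determinants by the Cauchy–Binet formula and the Gessel–Viennot–Lindström lemma. Determinant expansions also handle linear cyclic models (Draisma et al. 2013, Dadgostari & Nazemi 2026), but these arguments need every equation to be linear.

Spirtes (2013) showed that the rank bound needs linearity and acyclicity only below the choke sets. His proof, the only one of the full statement that I know, solves for the indicators in terms of the choke sets. It consists of:

- a division into cases, according to which choke sets are empty and where each indicator lies;
- an induction on substitutions, which tracks a set of variables, their coefficients, a non-linear remainder, and the arguments of the remainder;
- an argument about treks showing that the remainders are independent;
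- two rank lemmas, for one and for two non-empty choke sets.

The proof given here does not solve for anything. It keeps the intermediate variables as additional rows and columns, so that each structural equation, as it stands, is a row or column operation. This removes the substitutions, the cases for empty choke sets, and both lemmas. The only linear algebra needed is that such operations preserve rank, and that a matrix which vanishes outside $p$ rows and $q$ columns has rank at most $p+q$.

Several ingredients are not new. Independence of the terms left over after the linear parts are removed is also the basis of Spirtes's proof. The description of t-separation by ancestors outside the choke sets appears in Dai et al. (2022, Theorem 8). The elimination is a partial version of the standard identity $(I-\Lambda)\Sigma(I-\Lambda)^T=\Omega$ for linear models, and the final step is the easy half of the Frobenius–König theorem.

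Section 2 gives the definitions. Section 3 states the theorem and its converse. Section 4 discusses cycles below the choke sets, and section 5 lists what remains open. All proofs are in the Appendix.

## 2 STRUCTURAL EQUATION MODELS

Sets of variables are written in boldface, and $\#\mathbf A$ is the size of $\mathbf A$.

A *structural equation model* (SEM) has a finite set $\mathbf V$ of random variables. Each $X\in\mathbf V$ has an equation giving it as a measurable function of an error term $\varepsilon_X$ and a set $\mathbf{Pa}(X)$ of other members of $\mathbf V$, its *parents*. The *path diagram* is the directed graph $G$ on $\mathbf V$ with an edge from each parent of $X$ to $X$. It may contain cycles. A *directed path* repeats no vertex and may consist of a single vertex, so every vertex is its own ancestor.

I use three of the standing assumptions of Spirtes (2013):

- The errors are jointly independent.
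- The members of $\mathbf V$ have finite variances.
- The model has a *reduced form*: each variable is a measurable function of the errors of its ancestors.

A *trek* from $\mathbf A$ to $\mathbf B$ is a pair $(P;Q)$ of directed paths that start at the same vertex, the *top*, with $P$ ending in $\mathbf A$ and $Q$ ending in $\mathbf B$. A pair of *choke sets* $(\mathbf{C_A};\mathbf{C_B})$ *t-separates* $\mathbf A$ from $\mathbf B$ if in every such trek $P$ meets $\mathbf{C_A}$ or $Q$ meets $\mathbf{C_B}$. The four sets may overlap. The *size* of the pair is $\#\mathbf{C_A}+\#\mathbf{C_B}$. The matrix of covariances with rows $\mathbf A$ and columns $\mathbf B$ is $\operatorname{cov}(\mathbf A,\mathbf B)$.

The following result is stated for comparison and is not used below.

**Theorem 1 (Sullivant et al. 2010):** Let $G$ be acyclic. Every linear SEM with path diagram $G$ has $\operatorname{rank}\operatorname{cov}(\mathbf A,\mathbf B)\le r$ exactly when some pair of size at most $r$ t-separates $\mathbf A$ from $\mathbf B$.

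## 3 THE EXTENDED TREK SEPARATION THEOREM

Let $\mathbf{D_A}$ consist of the vertices outside $\mathbf{C_A}$ that lie on a directed path from $\mathbf{C_A}$ to $\mathbf A$. Define $\mathbf{D_B}$ from $\mathbf{C_B}$ and $\mathbf B$ in the same way. A SEM is *linear acyclic (LA) below* $(\mathbf{C_A};\mathbf{C_B})$ *for* $\mathbf A,\mathbf B$ when two conditions hold.

**(LA1)** No member of $\mathbf{D_A}\cup\mathbf{D_B}$ is on a directed cycle.

**(LA2)** The equation of each $X\in\mathbf{D_A}$ has the form

$$X=\sum_{Y\in\mathbf{Pa}(X)\cap(\mathbf{D_A}\cup\mathbf{C_A})}a_{X,Y}\,Y\;+\;f_X\big(\varepsilon_X,\ \mathbf{Pa}(X)\setminus(\mathbf{D_A}\cup\mathbf{C_A})\big),\tag{1}$$

with real coefficients $a_{X,Y}$ and an arbitrary measurable $f_X$. The same holds with $\mathbf B$ in place of $\mathbf A$.

This is Spirtes's definition, with the error written as an argument of $f_X$ instead of as an added vertex. Allowing paths to repeat vertices would cover no further models, because (LA1) would then force $\mathbf{D_A}$ and $\mathbf{D_B}$ to be the sets just defined.

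**Theorem 2 (Extended Trek Separation Theorem, Spirtes 2013):** Let $(\mathbf{C_A};\mathbf{C_B})$ t-separate $\mathbf A$ from $\mathbf B$ in a directed graph $G$. Every SEM with path diagram $G$ that is LA below this pair for $\mathbf A,\mathbf B$ satisfies

$$\operatorname{rank}\operatorname{cov}(\mathbf A,\mathbf B)\le\#\mathbf{C_A}+\#\mathbf{C_B}.$$

The proof uses two enlarged sets:

$$\mathbf A^*=\{X:\text{some directed path from }X\text{ to }\mathbf A\text{ contains no member of }\mathbf{C_A}\},$$

$$\mathbf B^*=\{X:\text{some directed path from }X\text{ to }\mathbf B\text{ contains no member of }\mathbf{C_B}\}.$$

For example, let $L_1$ and $L_2$ form a non-linear feedback loop, and let $\mathbf B$ be a set of indicators that depend in any way on $L_1$, $L_2$ and their own errors. Let $\mathbf A=\{X_1,X_2\}$, where

$$X_1=2L_1+\varepsilon_1,\qquad X_2=3X_1+Z\varepsilon_2,\qquad Z=\varepsilon_Z.$$

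For the choke sets $(\{L_1\};\varnothing)$, we have $\mathbf A^*=\{X_1,X_2,Z\}$. Take the covariance matrix with rows $X_1,X_2,Z,L_1$ and columns $\mathbf B^*$. Subtract 3 times row $X_1$ from row $X_2$, and then 2 times row $L_1$ from row $X_1$. The first three rows now hold the covariances of $\varepsilon_1$, $Z\varepsilon_2$ and $Z$ with $\mathbf B^*$, which are all zero. Only row $L_1$ is left, so the rank is at most 1. The general proof performs this calculation on both rows and columns.

The converse says that linear models already rule out any further rank constraints.

**Theorem 3:** Let $G$ be a directed graph and $r\ge0$ an integer, and suppose no pair of size at most $r$ t-separates $\mathbf A$ from $\mathbf B$. Then some linear Gaussian SEM with path diagram $G$ and positive definite covariance matrix has $\operatorname{rank}\operatorname{cov}(\mathbf A,\mathbf B)>r$. This SEM is LA below every pair $(\mathbf{C_A};\mathbf{C_B})$ that satisfies (LA1).

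The existence of such a linear model also follows from Draisma et al. (2013). The proof in the Appendix takes the doubled graph and the use of Menger's theorem from Sullivant et al. (2010). In place of their determinant expansions, it uses the standard device of evaluating at coefficients 0 and 1.

## 4 CYCLES BELOW THE CHOKE SETS

Spirtes (2013, Theorem 3) states the converse for every pair $(\mathbf{C_A};\mathbf{C_B})$, without the proviso (LA1), and proves it by deleting the edges on cycles. But (LA1) is a condition on the graph alone, and when it fails no SEM with that path diagram is LA below the pair. So Theorem 3 covers every case in which the published statement can hold.

Permitting edges to be deleted does not repair the published statement. Consider

$$T_1\to X\rightleftarrows Y\leftarrow T_2,\qquad\mathbf A=\{Y,T_2\},\quad\mathbf B=\{X,T_1\}.$$

The treks $(\langle T_1,X,Y\rangle;\langle T_1\rangle)$ and $(\langle T_2\rangle;\langle T_2,Y,X\rangle)$ have disjoint first paths and disjoint second paths. Hence no pair of size at most 1 t-separates $\mathbf A$ from $\mathbf B$. Deleting $T_1\to X$ or $X\to Y$ makes column $T_1$ of $\operatorname{cov}(\mathbf A,\mathbf B)$ zero. Deleting $T_2\to Y$ or $Y\to X$ makes row $T_2$ zero. A model of rank 2 therefore needs all four edges, and it is not LA below $(\{T_1\};\varnothing)$.

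The upper bound, on the other hand, survives cycles below the choke sets when the variables there are not determined by their parents. (See Wang 2023, Chapter 3, for earlier work on rank constraints with such cycles.) Let $\mathbf{D}^+_{\mathbf A}$ consist of the members of $\mathbf A^*$ that have an ancestor in $\mathbf{C_A}$, and define $\mathbf{D}^+_{\mathbf B}$ likewise. The next result is a by-product of the method and is not needed for Theorems 2 and 3.

**Theorem 4:** Let $(\mathbf{C_A};\mathbf{C_B})$ t-separate $\mathbf A$ from $\mathbf B$ in the path diagram of a SEM. Suppose (LA2) holds with $\mathbf D^+_{\mathbf A},\mathbf D^+_{\mathbf B}$ in place of $\mathbf{D_A},\mathbf{D_B}$, and no member of $\mathbf D^+_{\mathbf A}\cup\mathbf D^+_{\mathbf B}$ is almost surely a function of its parents. Then $\operatorname{rank}\operatorname{cov}(\mathbf A,\mathbf B)\le\#\mathbf{C_A}+\#\mathbf{C_B}$, whether or not (LA1) holds.

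## 5 OPEN QUESTIONS

I have shown that the Extended Trek Separation Theorem follows from a block of zeros in a covariance matrix of residuals. The argument treats one constraint at a time. It does not address two questions raised by Spirtes (2013): how to decide efficiently whether two graphs entail the same rank constraints, and how non-linearity affects near violations of rank faithfulness.

## 6 APPENDIX

**Proof of Theorem 2.** A vertex in both $\mathbf A^*$ and $\mathbf B^*$ would be the top of a trek that violates t-separation, so these sets are disjoint. By the definition of $\mathbf A^*$, the set $\mathbf A^*\cup\mathbf{C_A}$ contains $\mathbf A$ and all parents of members of $\mathbf A^*$.

*Residuals.* The set $\mathbf N=\mathbf A^*\setminus\mathbf{D_A}$ contains the parents of its members. Otherwise some $X\in\mathbf N$ has a parent $Y\in\mathbf{C_A}\cup\mathbf{D_A}$. Take a path from $\mathbf{C_A}$ to $Y$ (just $Y$ if $Y\in\mathbf{C_A}$) and a path from $X$ to $\mathbf A$ that avoids $\mathbf{C_A}$. They are disjoint, since $Y$ is either in $\mathbf{C_A}$ or on no cycle. Joining them by $Y\to X$ puts $X$ in $\mathbf{D_A}$, a contradiction. By the reduced form, the members of $\mathbf N$ are therefore functions of the errors of $\mathbf N$.

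For $X\in\mathbf N$ let $R_X=X$. For $X\in\mathbf A^*\cap\mathbf{D_A}$ let $R_X$ be $X$ minus the sum in (1), which is a function of $\varepsilon_X$ and members of $\mathbf N$. Each residual $R_X$ has finite variance and is a function of the errors of $\mathbf A^*$. In the same way, each $Z\in\mathbf B^*$ has a residual $S_Z$ that is a function of the errors of $\mathbf B^*$. The two sets of errors are disjoint, so $\operatorname{cov}(R_X,S_Z)=0$.

*Elimination.* The matrix

$$M=\operatorname{cov}(\mathbf A^*\cup\mathbf{C_A},\ \mathbf B^*\cup\mathbf{C_B})$$

contains $\operatorname{cov}(\mathbf A,\mathbf B)$. Go through the vertices $X\in\mathbf A^*\cap\mathbf{D_A}$, children before parents, as (LA1) allows. For each term of the sum in (1), subtract $a_{X,Y}$ times row $Y$ from row $X$. Row $Y$ is present and still unchanged, so this replaces $X$ by $R_X$. Do the same to the columns. These operations preserve rank and produce

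$$\begin{array}{c|cc}&\mathbf B^*&\mathbf{C_B}\\ \hline \mathbf A^*&0&*\\ \mathbf{C_A}&*&*\end{array}$$

This matrix vanishes outside $\#\mathbf{C_A}$ rows and $\#\mathbf{C_B}$ columns, so its rank is at most $\#\mathbf{C_A}+\#\mathbf{C_B}$. Q.E.D.

The converse uses the directed form of Menger's theorem (Menger 1927): in a finite directed graph, the largest number of vertex-disjoint directed paths from one vertex set to another equals the smallest size of a vertex set that meets every directed path from the first to the second.

**Proof of Theorem 3.** Form a graph with two copies $X',X''$ of each vertex $X$. Give it an edge $X'\to X''$ for each $X$, and edges $Y'\to X'$ and $X''\to Y''$ for each edge $X\to Y$ of $G$. Its directed paths from $\mathbf A'$ to $\mathbf B''$ are the treks from $\mathbf A$ to $\mathbf B$, and the vertex sets meeting all of them are the t-separating pairs. Menger's theorem gives $r+1$ treks $(P_i;Q_i)$ in which the $P_i$ are pairwise disjoint and so are the $Q_i$. Call their tops $T_i$, and their ends $A_i\in\mathbf A$ and $B_i\in\mathbf B$.

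Consider the linear equations $\mathbf V=\Lambda\mathbf V+\boldsymbol\varepsilon$, with one free coefficient for each edge of $G$, and put

$$\Gamma=(I-\Lambda)^{-1},\qquad\Gamma_{\mathbf A}=(\Gamma_{A_i,T_j})_{i,j},\qquad\Gamma_{\mathbf B}=(\Gamma_{B_i,T_j})_{i,j}.$$

If the edges of the $P_i$ have coefficient 1 and all other edges have coefficient 0, then $\Lambda$ is nilpotent and $\Gamma_{\mathbf A}=I$. So $\det\Gamma_{\mathbf A}$ is a non-zero rational function of the coefficients. Using the $Q_i$, so is $\det\Gamma_{\mathbf B}$. A non-zero polynomial cannot vanish on a non-empty open set, so we may choose the coefficients such that both determinants and all coefficients are non-zero, and small enough that $\Gamma=\sum_{m\ge0}\Lambda^m$. This series shows that $\mathbf V=\Gamma\boldsymbol\varepsilon$ is a reduced form.

Take independent Gaussian errors with variance 1 at the tops and variance $\delta>0$ elsewhere. The covariance matrix of $\mathbf V$ is positive definite. As $\delta\to0$, the matrix $(\operatorname{cov}(A_i,B_j))_{i,j}$ tends to the invertible matrix $\Gamma_{\mathbf A}\Gamma_{\mathbf B}^T$, so it has rank $r+1$ for small $\delta$. Finally, a linear SEM satisfies (LA2) for every pair of sets. Q.E.D.

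**Proof of Theorem 4.** The set $\mathbf N=\mathbf A^*\setminus\mathbf D^+_{\mathbf A}$ has no ancestors in $\mathbf{C_A}$, so it contains the parents of its members. Define the residuals and $M$ as in the proof of Theorem 2, using $\mathbf D^+_{\mathbf A}$ and $\mathbf D^+_{\mathbf B}$. Let the rows of $K_{\mathbf A}$ express the $R_X$ as linear combinations of $\mathbf A^*\cup\mathbf{C_A}$, and define $K_{\mathbf B}$ likewise. The two families of residuals are again independent, so $K_{\mathbf A}MK_{\mathbf B}^T=0$.

The rows of $K_{\mathbf A}$ are linearly independent. To see this, suppose a combination with coefficients $c_X$ vanishes, so that $\sum c_XR_X=0$. Given $\mathbf N$, the $R_X$ with $X\in\mathbf D^+_{\mathbf A}$ are independent, and hence

$$\sum_{X\in\mathbf D^+_{\mathbf A}}c_X^2\,E[\operatorname{var}(R_X\mid\mathbf N)]=0.$$

If one of these expectations were zero, $R_X$ would almost surely equal $E[R_X\mid\mathbf N]$. That is a function of the parents of $X$, because $\varepsilon_X$ is independent of $\mathbf N$. By (1), $X$ would then be a function of its parents, which is excluded. So $c_X=0$ on $\mathbf D^+_{\mathbf A}$. The remaining rows are distinct unit vectors, so all $c_X$ vanish.

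Thus $K_{\mathbf A}$ has a kernel of dimension $\#\mathbf{C_A}$, and multiplying by it lowers rank by at most $\#\mathbf{C_A}$. Likewise, multiplying by $K_{\mathbf B}^T$ lowers rank by at most $\#\mathbf{C_B}$. Since the product is zero, $\operatorname{rank}M\le\#\mathbf{C_A}+\#\mathbf{C_B}$. Q.E.D.
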